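# Kernel-Based Planning at the Optimal Computational Rate in Continuous-Space Markovian Decision Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Regularized fitted Q-iteration comes with a bound on the loss of its policy in terms of the computational budget $\mathcal B$. For a kernel of smoothness $s$ on a state space of dimension $d<s$, the bound decays as $\mathcal B^{-s/(6(s+d))}$, provided that all regression targets are smooth. We give a planner whose loss decays as $\mathcal B^{-(s+d)/(2(s+2d))}$, up to logarithmic factors, and which needs only the optimal action-value function to be smooth. The budget counts simulator calls, kernel evaluations and arithmetic. No planner attains a better exponent over this class of problems, even if only simulator calls are counted.**

## I. INTRODUCTION

A planner with access to a simulator pays both for the transitions it generates and for the arithmetic it performs on them. With kernel methods the second cost usually dominates. A method that uses its samples well can therefore still make poor use of a fixed amount of time.

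Farahmand, Ghavamzadeh, Szepesvári and Mannor [8] studied this tradeoff for Regularized Fitted Q-Iteration (RFQI) with a kernel of smoothness $s>d$ on $[0,1]^d$. By their Corollary 3 and the budget calculation that follows it, an $L^2$ loss of $\varepsilon$ takes $\tilde O(\varepsilon^{-2-2d/s})$ samples and $\tilde O(\varepsilon^{-6-6d/s})$ operations. The analysis requires the Bellman image of every iterate to lie in the reproducing kernel Hilbert space (RKHS).

Closure conditions of this kind persist in later work on kernel and smooth models [7], [13], [19], [20], [27]. Under them, the eigenvalue bounds of [16] and the regression theory of [2] point to the sample size $\varepsilon^{-2-2d/(s+d)}$. The same exponent appears in the Sobolev regret bound of [13] if the action dimension is formally set to zero. Fitting that many samples with a fast general-purpose kernel solver [23] costs $\tilde O(\varepsilon^{-2-4d/(s+d)})$. Methods that control the supremum norm [20], [27] use about $\varepsilon^{-2-2d/s}$ samples.

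Less is known when only $Q^*$ is assumed to lie in the function class. For general classes, passive data with good coverage do not suffice [9]. Sample bounds become possible with stronger coverage [26] or repeated simulator queries [4], [21], but the methods that [21] and [26] give for this setting search through the function class. Approximate linear programming [5] is tractable. Its kernel version [1] uses about $\varepsilon^{-2}$ states and exact expectations, and simulating each expectation to accuracy $\varepsilon$ brings the cost to at least $\varepsilon^{-4}$.

We show that for $s\ge d$ a loss of $\varepsilon$ can be reached at a *total* cost of
$$\tilde O\big(\varepsilon^{-2-2d/(s+d)}\big),$$
for every kernel of the class considered in [8] and with no closure condition. This matches the lower bound on the number of simulator calls. To our knowledge, no published planner attains this cost for general kernels of the class, and none attains this sample size in polynomial time without closure.

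The planner is a cutting-plane search for $Q^*$. Each candidate undergoes two one-sided tests. Passing both certifies its greedy policy, while failing either yields a linear inequality that $Q^*$ nearly satisfies.

Several ingredients are borrowed. The inequality $Q\ge TQ$ comes from linear programming [1], [5], and the idea of testing candidates by simulation and rollouts from [25]. Effort is spread over scales as in Levin's argument [18]. Inexact cuts receive slack coordinates as in [11], which we compress using Kashin's theorem [15] in its restricted-isometry form. The function space combines multilevel sampling [12] with Nyström approximation.

## II. BACKGROUND AND NOTATION

We consider a Markovian Decision Process (MDP) with state space $\mathcal X$, a set $\mathcal A$ of $M$ actions, transition kernel $P$, mean reward $r$ and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. The Bellman optimality operator is
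$$(TQ)(x,a)=r(x,a)+\gamma\int\max_{a'}Q(y,a')\,P(dy|x,a).$$
Its fixed point is $Q^*$, we set $V^*=\max_aQ^*(\cdot,a)$, and $\pi^*$ is greedy with respect to $Q^*$. The value of a policy $\pi$ is $V^\pi$, and $\mathbb E^\pi_x$ denotes expectation along its trajectory $(X_t,A_t,R_t)_{t\ge0}$ from $X_0=x$. We write $\|\cdot\|_\sigma$ for the $L^2(\sigma)$-norm and $f^+=\max(f,0)$.

As in [8], there is a sampling distribution $\nu$ on $\mathcal X\times\mathcal A$, and the loss is $\|V^*-V^\pi\|_\rho$ for a distribution $\rho$ chosen by the user. Let $\mu$ be the equal mixture of the laws of $X$ and $X'$, where $(X,A)\sim\nu$ and $X'\sim P(\cdot|X,A)$.

A simulator call at $(x,a)$ returns a fresh reward and next state. We charge one unit for a call, a draw from $\nu$ or $\rho$, a kernel evaluation, a random number, a memory access, or an elementary operation on real numbers.

**Assumption A1** $\mathcal X=[0,1]^d$, and all rewards lie in $[-R_{\max},R_{\max}]$.

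**Assumption A2** The kernel $\mathrm k$ on $\mathcal X$ is continuous and positive semidefinite, $\mathrm k(x,x)\le1$, and $\mathrm k\in\mathrm{Lip}^*(s)$ for some $s>0$ [28]. That is, for an integer $q>\max(s,1)$, the $q$-th order differences of $\mathrm k$ on $\mathcal X\times\mathcal X$ with step $h$ are bounded by a constant times $|h|^s$.

Let $\mathcal H$ be the RKHS of $\mathrm k$, and set $\|Q\|_{\mathcal H}^2=\sum_a\|Q(\cdot,a)\|_{\mathcal H}^2$. A kernel on $\mathcal X\times\mathcal A$ reduces to this case by averaging its $M$ diagonal blocks, which increases norms by a factor of at most $M$.

**Assumption A3** There is a function $Q^\dagger$ with $\|Q^\dagger\|_{\mathcal H}\le B$ and $\|Q^\dagger-Q^*\|_\infty\le\zeta$, where $B\ge R_{\max}$.

Corollary 3 of [8] is stated in terms of $\max_{k\le K}\|T^kQ_0\|^2_{\mathcal H}$. If this quantity is at most $B^2$, then A3 holds with $Q^\dagger=T^KQ_0$ and $\zeta=\gamma^K\|Q^*-Q_0\|_\infty$. If $\|Q^*\|_{\mathcal H}\le B$, it holds with $\zeta=0$.

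The bound of [8] also contains distribution-mismatch constants, which are not written out there. We use the usual concentrability coefficients [22]. Let $c(t)\ge1$ be the least number such that, for $X_0\sim\rho$ and every sequence of policies, the law of $(X_t,A_t)$ is at most $c(t)\nu$.

**Assumption A4** $(1-\gamma)^2\sum_{t\ge0}(t+1)\gamma^t\sqrt{c(t)}\le C$.

The planner knows $B$, $C$, $\zeta$ and the constants of A2. Constants hidden by $O(\cdot)$ depend only on $d$ and the constants of A2.

We use two published results. The first is the cutting-plane theorem of Lee, Sidford and Wong, stated in terms of the replies of the separation oracle.

*Fact 1 ([17, Theorem 31]):* Given $p\ge2$ and $R_0>r_0>0$, there is a randomized method that queries points $w_1,w_2,\ldots\in\mathbb R^p$ and receives a nonzero vector $a_k$ in reply to each $w_k$. It stops only when
$$\{w\in[-R_0,R_0]^p:\ \langle a_k,w-w_k\rangle\le0\text{ for all replies so far}\}$$
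contains no Euclidean ball of radius $r_0$. In expectation it makes $O(p\log(pR_0/r_0))$ queries and $O(p^3\log^{O(1)}(pR_0/r_0))$ further operations.

*Fact 2 ([10, Theorem 9.2]):* Let $G\in\mathbb R^{n\times N}$ have independent entries uniform on $\{\pm n^{-1/2}\}$, and let $1\le m\le N$. There is a universal constant $c$ such that, if $n\ge c\,m\log(eN/m)$, then with probability at least $19/20$,
$$\tfrac12\|y\|_2\le\|Gy\|_2\le\tfrac32\|y\|_2\quad\text{for all $y$ with at most $m$ nonzero entries.}\tag{1}$$

## III. ALGORITHM

Fix an accuracy $\varepsilon\in(0,B]$ and a confidence parameter $\delta\in(0,1)$, and put
$$\Gamma=\frac{BCH^2}{\varepsilon},\qquad \ell=\lceil c_0\log(2M\Gamma/\delta)\rceil ,$$
where $c_0$ is a large constant. From now on $\tilde O(\cdot)$ hides powers of $\ell$. In describing and analyzing the algorithm we divide the rewards, $\varepsilon$ and $\zeta$ by $B$, so that $B=1$. The internal tolerances are
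$$\varepsilon_1=\frac1{\Gamma\ell^4},\qquad\varepsilon_2=\frac{\varepsilon}{\ell},\qquad\eta=\frac1{\Gamma\ell^9}.$$

*The function space.* For $j\ge0$, partition $\mathcal X$ into dyadic cubes of side $2^{-j}$. Let $\Pi_jf$ be the function that, on each cube, is the tensor-product polynomial interpolant of $f$ at $q^d$ equally spaced nodes. Thus $\Pi_jf(x)$ is a linear combination of $q^d$ values of $f$. The absolute values of its weights sum to at most a constant $L\ge1$.

Let $\mathrm k_x=\mathrm k(x,\cdot)$, and let $\mathrm k_{j,x}\in\mathcal H$ represent the functional $f\mapsto\Pi_jf(x)$. Put $\psi_j(x)=\mathrm k_{j,x}-\mathrm k_{j-1,x}$. There is a constant $c_1$ such that, for all $x$ and $j\ge1$,
$$\|\mathrm k_x-\mathrm k_{j,x}\|_{\mathcal H}\le\beta_j,\qquad\|\psi_j(x)\|_{\mathcal H}\le\beta_j,\qquad\text{where }\beta_j=c_12^{-js/2}.\tag{2}$$
To see this, recall Whitney's inequality [6]: on a cube, the uniform distance from a continuous function to the polynomials of degree less than $q$ is at most a constant times its largest $q$-th difference. Apply it to $\mathrm k(\cdot,y)$ for each $y$. Since $\Pi_j$ reproduces these polynomials, $g=\mathrm k_x-\mathrm k_{j,x}$ satisfies $\|g\|_\infty=O(2^{-js})$. Now $\|g\|_{\mathcal H}^2=g(x)-\Pi_jg(x)\le(1+L)\|g\|_\infty$, and (2) follows.

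Let $j_0$ and $J$ be the least integers with $2^{j_0(s+d)}\ge\eta^{-2}$ and $2^{Js}\ge\eta^{-2}$. For $j_0<j\le J$, draw $n_j=\lceil2^{-js}\eta^{-2}\rceil$ independent *centers* $Z_{j,i}\sim\mu$. For each action we use functions of the form
$$\Pi_{j_0}f_{j_0}+\sum_{j=j_0+1}^J(\Pi_j-\Pi_{j-1})f_j,\qquad f_j=\sum_{i=1}^{n_j}\theta_{j,i}\frac{\psi_j(Z_{j,i})}{\beta_j}\quad(j>j_0).\tag{3}$$
The parameters are the $\theta_{j,i}$ and the values of $f_{j_0}$ at the nodes of level $j_0$. Collect the parameters of all actions into $\theta\in\mathbb R^m$, and call the resulting function $Q_\theta$.

The *table* of $\theta$ lists, for every action, the values of $f_{j_0}$ at its nodes and the values of each later $f_j$ at the nodes of levels $j$ and $j-1$. It equals $W\theta$ for a block-diagonal matrix $W$. By (2), the entries of $W$ lie in $[-1,1]$, and each takes $O(1)$ kernel evaluations to compute. For $z=(x,a)$,
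$$Q_\theta(z)=\langle b(z),W\theta\rangle=\langle\phi(z),\theta\rangle,\qquad\phi(z)=W^\top b(z).$$
Here $b(z)$ holds the interpolation weights. It has $O(J)$ nonzero entries, and $\|b(z)\|_1\le\Lambda:=2LJ$.

*The tests.* Let $\|W\theta\|_\infty\le3$. Write $Q=Q_\theta$ and $V=\max_aQ(\cdot,a)$, and let $\pi$ be greedy with respect to $Q$. A *probe* at a site returns a pair $(Y,F)\in\mathbb R\times\mathbb R^m$. There are two kinds.

- A *Bellman probe* at $z=(x,a)$ simulates $(R,X')$ and returns
$$Y=R+\gamma V(X')-Q(z),\qquad F=\gamma\phi(X',\pi(X'))-\phi(z).$$
- A *rollout probe* at $x$ picks $t\ge0$ with probability $(1-\gamma)\gamma^t$, follows $\pi$ from $x$ up to time $t$, and returns
$$Y=V(x)-HR_t,\qquad F=H\phi(X_t,A_t).$$

A *test* with site distribution $\sigma$, range $U$ and tolerance $\tau\le U$ has levels $i=0,\ldots,\lceil\log_2(U/\tau)\rceil$. At level $i$ it sets $\tau_i=2^i\tau$ and draws $4^i\ell$ sites from $\sigma$. At each site it averages $\lceil8\ell U^2/\tau_i^2\rceil$ independent probes to obtain $(\bar Y,\bar F)$. After all draws, if $\bar Y\ge2\tau_i$ at some site, the test returns $v=\bar F/\tau_i$ for the first such site. Otherwise it *passes*.

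The *Bellman test* uses Bellman probes with $(\sigma,U,\tau)=(\nu,10\Lambda,\varepsilon_1)$. The *rollout test* uses rollout probes with $(\sigma,U,\tau)=(\rho,10H\Lambda,\varepsilon_2)$. In both tests $U/\tau\le S:=10\Lambda\Gamma\ell^4$, and any returned vector has $\|v\|_\infty\le S$.

*The search.* We apply Fact 1 to pairs $(\theta,u)\in\mathbb R^m\times\mathbb R^{m\ell}$, where $u$ serves to absorb inexact cuts. The parameters, including a limit $N$ on the number of rounds, are
$$p=m(\ell+1),\qquad R_0=2\sqrt m,\qquad r_0=\frac1{2(S\sqrt m+1)},\qquad N=p\ell .$$

```
Run
draw the centers, form W, and start the method of Fact 1
for k = 1 to N do
  if the method has stopped then return FAIL
  (θ_k, u_k) ← its next query
  if a row w of W has |<w, θ_k>| > 3 then v_k ← sign(<w, θ_k>) w
  else if the Bellman test at θ_k returns v then v_k ← v
  else if the rollout test at θ_k returns v then v_k ← v
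  else return the table of θ_k
  draw g_k uniformly from {±1/√(mℓ)}^(mℓ)
  if <g_k, u_k> > 0 then g_k ← −g_k
  reply with (v_k, −g_k)
end for
return FAIL
```

Fig. 1. One run of the planner.

The planner performs up to $\ell$ independent runs and outputs the greedy policy of the first table returned. A run is aborted if its number of calls or its cost exceeds $20$ times the corresponding bound in (8) below.

## IV. ERROR PROPAGATION

The next theorem explains the choice of tests. Its first part bounds the loss by the two quantities being tested. Its second part shows that a positive value of either quantity gives a linear functional that nearly separates the candidate from any good approximation of $Q^*$.

*Theorem 1:* Let A4 hold and let $Q$ be bounded. Let $V=\max_aQ(\cdot,a)$, let $\pi$ be greedy with respect to $Q$, and put $\Delta_1=TQ-Q$ and $\Delta_2=V-V^\pi$. Then
$$\|V^*-V^\pi\|_\rho\le CH^2\|\Delta_1^+\|_\nu+\|\Delta_2^+\|_\rho.\tag{4}$$
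Further, let $Q^\circ$ be bounded, and put $D=Q-Q^\circ$ and $e=\max_a|Q^\circ-Q^*|(\cdot,a)$. There are functions $h_1,h_2\ge0$ such that
$$\gamma\,\mathbb E[D(X',\pi(X'))\mid z]-D(z)\ge\Delta_1(z)-h_1(z),\qquad\|h_1\|_\nu\le2\|e\|_\mu,\tag{5}$$
$$\mathbb E_x^\pi\sum_{t\ge0}\gamma^tD(X_t,A_t)\ge\Delta_2(x)-h_2(x),\qquad\|h_2\|_\rho\le CH^2\big(\|\Delta_1^+\|_\nu+2\|e\|_\mu\big).\tag{6}$$

*Proof:* By Jensen's inequality, for any sequence of policies and any $g\ge0$,
$$\big\|x\mapsto\mathbb E_x\,g(X_t,A_t)\big\|_\rho\le\sqrt{c(t)}\,\|g\|_\nu.\tag{7}$$
For $z=(x,\pi^*(x))$ we have
$$(V^*-V)(x)\le(Q^*-Q)(z)=\Delta_1(z)+\gamma\,\mathbb E[(V^*-V)(X')\mid z].$$
Iterating gives $V^*-V\le w$, where $w(x)=\mathbb E^{\pi^*}_x\sum_t\gamma^t\Delta_1^+(X_t,A_t)$. Hence $0\le V^*-V^\pi\le w+\Delta_2^+$, and (4) follows from (7) and A4.

For (5), let $z=(x,a)$. We have $D(y,\pi(y))\ge(V-V^*-e)(y)$ for every state $y$, and $-D(z)\ge(Q^*-Q)(z)-e(x)$. Since $Q^*(z)-\gamma\mathbb E[V^*(X')\mid z]=r(z)$, the inequality holds with $h_1(z)=e(x)+\mathbb E[e(X')\mid z]$. By the definition of $\mu$,
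$$\|h_1\|_\nu^2\le2\mathbb E\,e(X)^2+2\mathbb E\,e(X')^2=4\|e\|^2_\mu .$$

For (6), along a trajectory of $\pi$,
$$D(X_t,A_t)\ge(V-V^*)(X_t)+\big[V^*(X_t)-Q^*(X_t,A_t)\big]-e(X_t).$$
The expected discounted sum of the bracket telescopes to $(V^*-V^\pi)(x)$, as in [14]. Adding the term $(V-V^*)(X_0)$ gives $\Delta_2(x)$. For $t\ge1$ we use $V-V^*\ge-w$. The inequality therefore holds with
$$h_2(x)=\mathbb E^\pi_x\sum_{t\ge0}\gamma^t(w+e)(X_t).$$
On expanding $w$, the quantity $\gamma^t\Delta_1^+(X_t,A_t)$ appears $t+1$ times, once for each time of switching from $\pi$ to $\pi^*$. The norm bound follows from (7), A4 and $\|e\|_\nu\le\sqrt2\|e\|_\mu$. ∎

## V. $L^2$-BOUND UNDER A COMPUTATIONAL BUDGET

We analyze the function space, the tests and the search in turn. The space (3) is small and quick to tabulate because the fine levels, which have many nodes, need few centers.

*Lemma 2:* Let A2 and A3 hold with $B=1$. Then $m=O(M\eta^{-2d/(s+d)})$, and the blocks of $W$ have $O(MJ\eta^{-2\max(1,d/s)})$ entries in total. There is a parameter $\theta^\circ$, depending on the centers, such that $\|\theta^\circ\|_\infty\le1$, $\|W\theta^\circ\|_\infty\le2$, and $e=\max_a|Q_{\theta^\circ}-Q^*|(\cdot,a)$ satisfies
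$$\big(\mathbb E\|e\|_\mu^2\big)^{1/2}\le c_1J\eta+\zeta .$$

*Proof:* We have $\sum_{j>j_0}n_j\le J+O(2^{-j_0s}\eta^{-2})$ and $2^{-j_0s}\eta^{-2}\le2^{j_0d}=O(\eta^{-2d/(s+d)})$. This bounds $m$. For each action, the block of level $j_0$ is an identity matrix, of which we store the diagonal. The block of level $j>j_0$ has $O(2^{jd}n_j)=O(2^{j(d-s)}\eta^{-2}+2^{jd})$ entries. Since $2^J\le2\eta^{-2/s}$, this is $O(\eta^{-2\max(1,d/s)})$.

Fix an action and let $f=Q^\dagger(\cdot,a)$. Take $f_{j_0}=f$. For $j>j_0$ we use the Widrow–Hoff argument [3]. Put $\chi_i=\psi_j(Z_{j,i})/\beta_j$, and define
$$\tilde f_0=f,\qquad\alpha_i=\langle\tilde f_{i-1},\chi_i\rangle_{\mathcal H},\qquad\tilde f_i=\tilde f_{i-1}-\alpha_i\chi_i .$$
As $\|\chi_i\|_{\mathcal H}\le1$, we get $\|\tilde f_i\|_{\mathcal H}^2\le\|\tilde f_{i-1}\|_{\mathcal H}^2-\alpha_i^2$, and so $\sum_i\alpha_i^2\le\|f\|_{\mathcal H}^2$. Since $Z_{j,i}$ is independent of $\tilde f_{i-1}$,
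$$\mathbb E\|(\Pi_j-\Pi_{j-1})\tilde f_{i-1}\|_\mu^2=\beta_j^2\,\mathbb E\alpha_i^2 .$$
Choose $i\in\{0,\ldots,n_j-1\}$ to minimize $\|(\Pi_j-\Pi_{j-1})\tilde f_i\|_\mu$, and put $f_j=f-\tilde f_i$. This function has the form required in (3), with coefficients in $[-1,1]$. It satisfies $\|f_j\|_\infty\le\|f_j\|_{\mathcal H}\le2$ and
$$\mathbb E\|(\Pi_j-\Pi_{j-1})(f-f_j)\|_\mu^2\le\beta_j^2\|f\|^2_{\mathcal H}/n_j\le c_1^2\eta^2\|f\|_{\mathcal H}^2 .$$

The difference between $f$ and (3) is
$$(f-\Pi_Jf)+\sum_{j>j_0}(\Pi_j-\Pi_{j-1})(f-f_j).$$
It has at most $J$ terms, and by (2) the first is uniformly bounded by $c_1\eta\|f\|_{\mathcal H}$. Its expected squared $\mu$-norm is thus at most $(c_1J\eta)^2\|f\|^2_{\mathcal H}$. Summing over the actions and using $\|Q^\dagger-Q^*\|_\infty\le\zeta$ completes the proof. ∎

Define the *slack* of a vector $v$ produced at $\theta$ by
$$\xi=\big(1-\langle v,\theta-\theta^\circ\rangle\big)^+,$$
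with $\xi=0$ if no vector is produced. Because $Q_{\theta^\circ}$ approximates $Q^*$ only in mean square, an individual cut can exclude $\theta^\circ$. The slack is nevertheless small on average.

*Lemma 3:* Fix $\theta$ and $\theta^\circ$, and consider a test with at most $\ell$ levels. Suppose that a probe at any site $z$ satisfies $|Y|\le U$, $|\langle F,\theta-\theta^\circ\rangle|\le U$ and
$$\mathbb EY=\Delta(z),\qquad\mathbb E\langle F,\theta-\theta^\circ\rangle\ge\Delta(z)-h(z),$$
where $h\ge0$. Then the test makes at most $14\ell^3(U/\tau)^2$ probes. There is an event of probability at least $1-25\ell(U/\tau)^2e^{-\ell}$, on which we call the test *accurate*, with the following properties.

(a) If the test is accurate and passes, then $\|\Delta^+\|_\sigma\le6\sqrt\ell\,\tau$.

(b) $\mathbb E[\xi^2\,\mathbb I\{\text{accurate}\}]\le\ell^2\|h\|_\sigma^2/\tau^2$.

*Proof:* There are at most $6\ell(U/\tau)^2$ sites. Apart from rounding, each level makes $8\ell^2(U/\tau)^2$ probes. This gives the count.

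Call the test accurate if two conditions hold:

- At every site of every level $i$, both $\bar Y$ and $\langle\bar F,\theta-\theta^\circ\rangle$ are within $\tau_i/2$ of their means at that site.
- Every level $i$ with $\sigma(\Delta\ge3\tau_i)>4^{-i}$ draws a site where $\Delta\ge3\tau_i$.

By Hoeffding's inequality, the first condition fails with probability at most $4e^{-\ell}$ per site. The second fails with probability at most $e^{-\ell}$ per level.

If an accurate test passes, then $\sigma(\Delta\ge3\tau_i)\le4^{-i}$ at every level. At the top level $\Delta\le U\le\tau_i$. Splitting according to the intervals $[3\tau_i,6\tau_i)$ gives
$$\|\Delta^+\|_\sigma^2\le9\tau^2+36(\ell-1)\tau^2,$$
which proves (a).

If an accurate test returns $v$ from a site $z$ of level $i$, then $\Delta(z)\ge3\tau_i/2$. Hence $\langle\bar F,\theta-\theta^\circ\rangle\ge\tau_i-h(z)$, and so $\xi\le h(z)/\tau_i$. Thus $\xi^2$ is at most the sum of $h(z)^2/\tau_i^2$ over all sites drawn. Each level contributes $\ell\|h\|^2_\sigma/\tau^2$ to the expectation of this sum, which proves (b). ∎

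Next we show that the search tolerates small slacks. Let $\xi_k$ be the slack of $v_k$. We regard the $N$ vectors $g_k$, before their sign changes, as drawn in advance, and let $G$ be the matrix with these columns.

*Lemma 4:* Suppose that $G$ satisfies (1). If the method of Fact 1 stops during a run, then $\sum_k\xi_k^2>m/64$.

*Proof:* Property (1) survives the deletion and negation of columns. We may therefore take the columns of $G$ to be the vectors $g_k$ actually used.

Given $y$, sort its entries by decreasing magnitude and split them into blocks $y_0,y_1,\ldots$ of size $m$. Then $\sum_{i\ge1}\|y_i\|_2\le\|y\|_1/\sqrt m$. By (1), $\|y_0\|_2\le2\|Gy\|_2+3\sum_{i\ge1}\|y_i\|_2$. Consequently,
$$\|y\|_2\le2\|Gy\|_2+4\|y\|_1/\sqrt m .$$
This is an inequality between the support functions of two compact convex sets. It shows that the Euclidean unit ball is contained in
$$\{G^\top u+y':\ \|u\|_2\le2,\ \|y'\|_\infty\le4/\sqrt m\}.$$

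Suppose that $\|(\xi_k)_k\|_2\le\sqrt m/8$. Then there is $u^\circ$ with $\|u^\circ\|_2\le\sqrt m/4$ and $\langle g_k,u^\circ\rangle\ge\xi_k-\frac12$ for all $k$. Since $\langle g_k,u_k\rangle\le0$,
$$\langle v_k,\theta^\circ-\theta_k\rangle-\langle g_k,u^\circ-u_k\rangle\le(\xi_k-1)-(\xi_k-\tfrac12)=-\tfrac12 .$$
Every reply has Euclidean norm at most $S\sqrt m+1$. The ball of radius $r_0$ around $(\theta^\circ,u^\circ)$ therefore satisfies all cuts. It also lies in $[-R_0,R_0]^p$, so by Fact 1 the method cannot have stopped. ∎

We can now prove the main result.

*Theorem 5 ($L^2$-bound):* Let A1–A4 hold, and let $c_0$ be large enough in terms of $d$ and the constants of A2. Let $0<\varepsilon\le B$, $0<\delta<1$ and $\Gamma=BC/((1-\gamma)^2\varepsilon)$, and suppose that $\zeta\le B/(\Gamma\ell^9)$. Then, with probability at least $1-\delta$, the planner returns a deterministic stationary policy $\pi$ with
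$$\|V^*-V^\pi\|_\rho\le\varepsilon .$$
Its number of simulator calls and its total cost are, respectively,
$$\tilde O\big(M\,\Gamma^{2+\frac{2d}{s+d}}\big)\qquad\text{and}\qquad\tilde O\big(M^3\,\Gamma^{2\max(1,d/s)+\frac{2d}{s+d}}\big).\tag{8}$$
Evaluating $\pi$ at a state costs $\tilde O(M)$.

*Proof:* Normalize to $B=1$, so that $\zeta\le\eta$. The number $J$ and the logarithms of $S$, $N$ and $pR_0/r_0$ are all $O(\log(M\Gamma\ell))$. Taking $c_0$ large makes them as small a fraction of $\ell$ as we wish, and makes $\ell$ larger than any given constant. In particular, each test has at most $\ell$ levels, and $c_1J+1\le\ell$.

*Cost.* A run has at most $N=\tilde O(M\Gamma^{2d/(s+d)})$ rounds. By Lemma 2, forming $W$, or multiplying by $W$ or $W^\top$, costs $\tilde O(M\Gamma^{2\max(1,d/s)})$. Once the table is known, $V$ and $\pi$ can be evaluated at a state in time $\tilde O(M)$.

The Bellman test makes $\tilde O(\Gamma^2)$ calls. The rollout test makes $\tilde O(H^2/\varepsilon^2)$ probes of expected length $H$. This is again $\tilde O(\Gamma^2)$ calls, since $\Gamma\ge H^2/\varepsilon$. The vector $\bar F$ is needed at one site only. We obtain it by adding the sparse vectors $b(\cdot)$ and multiplying once by $W^\top$.

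The cutting-plane method adds an expected cost of $\tilde O(m^3)=\tilde O(M^3\Gamma^{6d/(s+d)})$. As $4d/(s+d)\le2\max(1,d/s)$, one run obeys (8) in expectation. The abort rule makes these bounds hold surely, and there are at most $\ell$ runs.

*Correctness of a returned policy.* Take $\theta^\circ$ from Lemma 2, and condition on everything that precedes a test. A tested parameter has $\|Q_\theta\|_\infty\le3\Lambda$ and $\|Q_\theta-Q_{\theta^\circ}\|_\infty\le5\Lambda$, which gives the range conditions of Lemma 3. The two kinds of probes have $\mathbb EY=\Delta_1$ and $\mathbb EY=\Delta_2$. Their values of $\mathbb E\langle F,\theta-\theta^\circ\rangle$ are the left sides of (5) and (6), with $Q^\circ=Q_{\theta^\circ}$. Lemma 3 thus applies with $h=h_1$ and $h=h_2$.

The probability that a run contains an inaccurate test is at most $50N\ell S^2e^{-\ell}\le\delta/(2\ell)$. If both tests in a round are accurate and pass, then (4) gives
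$$\|V^*-V^\pi\|_\rho\le6\sqrt\ell\,(CH^2\varepsilon_1+\varepsilon_2)=6\varepsilon(\ell^{-7/2}+\ell^{-1/2})\le\varepsilon .$$

*Probability that a run returns a policy.* By Lemma 2, $\mathbb E\|e\|_\mu^2\le(\ell\eta)^2=\varepsilon_1^2\ell^{-8}$. Hence, with probability at least $1-\ell^{-2}$,
$$\|e\|_\mu\le\varepsilon_1\ell^{-3}.\tag{9}$$
Fix centers for which (9) holds. A vector taken from a row of $W$ has zero slack, because $\|W\theta^\circ\|_\infty\le2$. For the Bellman test, (5) gives $\|h_1\|_\nu\le2\varepsilon_1\ell^{-3}$. The rollout test is run only after the Bellman test has passed. If that test was accurate, then (6) and Lemma 3(a) give
$$\|h_2\|_\rho\le7\sqrt\ell\,CH^2\varepsilon_1=7\varepsilon_2\ell^{-5/2}.$$
By Lemma 3(b),
$$\mathbb E\big[\xi_k^2\,\mathbb I\{\text{the tests of round $k$ are accurate}\}\big]\le4\ell^{-4}+49\ell^{-3}\le53\ell^{-3}.$$
The sum of these random variables over the $N\le2m\ell^2$ rounds has expectation at most $106m/\ell$. By Markov's inequality, it exceeds $m/64$ with probability at most $1/20$.

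Six further events each have probability at most $1/20$:

- (9) fails;
- some test is inaccurate;
- (1) fails, by Fact 2 with $n=m\ell$ and $N/m=\ell(\ell+1)$;
- the method makes $N$ queries, by Fact 1 and Markov's inequality;
- the run is aborted for its number of calls;
- the run is aborted for its cost.

Outside these seven events, Lemma 4 shows that the method does not stop, so the run can end only by returning a table. A run therefore returns a table with probability greater than $1/2$.

All $\ell$ runs fail with probability at most $2^{-\ell}\le\delta/2$. Some run contains an inaccurate test with probability at most $\delta/2$. This proves the theorem. ∎

Solving for $\varepsilon$ gives the counterpart of the budget bound in [8].

*Corollary 6:* Let A1–A4 hold with $s\ge d$. There is a constant $c$, depending only on $d$ and the constants of A2, such that with a budget of $\mathcal B\ge2$ units, with probability at least $1-\delta$,
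$$\|V^*-V^\pi\|_\rho\le\frac{c\,C\log^c(2\mathcal B/\delta)}{(1-\gamma)^2}\left[B\Big(\frac{M^3}{\mathcal B}\Big)^{\frac{s+d}{2(s+2d)}}+\zeta\right],$$
provided that the right side is at most $B$.

*Proof:* Take $\varepsilon$ equal to the right side. Then $M,\Gamma\le\mathcal B$, so $\ell=O(\log(2\mathcal B/\delta))$. For $c$ large, the condition on $\zeta$ in Theorem 5 holds and the cost in (8) is at most $\mathcal B$. ∎

For example, when $s=2d$ the cost of accuracy $\varepsilon$ falls from the $\varepsilon^{-9}$ of [8] to $\varepsilon^{-8/3}$. As $s$ decreases to $d$, the two costs approach $\varepsilon^{-12}$ and $\varepsilon^{-3}$. For every $s>d$, our total cost has a smaller exponent than the sample size in [8].

## VI. LOWER BOUND

The exponent in Corollary 6 is the best possible. The proof is Assouad's standard argument, applied to adaptive queries.

*Theorem 7:* Let $s>0$, $d\ge1$ and $\gamma\in(0,1)$. Take $M=2$, and let $\rho$ and $\nu$ be uniform. There are a kernel satisfying A2 and constants $B,c>0$ with the following property. For every planner that makes at most $n\ge1$ simulator calls, some MDP satisfying A1, A3 and A4 with $\zeta=0$ and $C=\sqrt2$ has
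$$\mathbb E\|V^*-V^\pi\|_\rho\ge c\,n^{-\frac{s+d}{2(s+2d)}} .$$

*Proof:* Put $\kappa=(s+d)/2$, and take the normalized Matérn kernel with spectral density proportional to $(1+|\omega|^2)^{-\kappa}$. Its RKHS is the Sobolev space of order $\kappa$. Its $q$-th differences with step $h$ are at most a constant times
$$\int\min(1,|\omega||h|)^q(1+|\omega|^2)^{-\kappa}\,d\omega=O(|h|^s),$$
so A2 holds.

Let $p=\lceil n^{1/(2\kappa+d)}\rceil$, and split $\mathcal X$ into $p^d$ equal cubes. Fix a nonzero smooth function $\varphi$ with values in $[0,1]$ and support in $(0,1)^d$, and let $\varphi_i$ be its rescaled copy on cube $i$. For $\sigma\in\{\pm1\}^{p^d}$ put
$$f_\sigma=\alpha\sum_i\sigma_i\varphi_i,\qquad\alpha=p^{-\kappa}/3 .$$
The Sobolev norm of $f_\sigma$ of integer order $j$ is $O(\alpha p^j)$. By interpolation, $\|f_\sigma\|_{\mathcal H}=O(1)$.

In the MDP indexed by $\sigma$, next states are uniform and independent of everything else. Rewards are $\pm1$, with mean $f_\sigma(x)$ for the first action and mean $0$ for the second. Then $c(t)\le2$, and $Q^*$ equals $r$ plus a constant of size at most $H$. So the assumptions hold with $B$ independent of $n$ and $\sigma$.

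The loss at $x$ is at least $|f_\sigma(x)|$ times the probability that $\pi$ picks the wrong action there. Let $E_i\in[0,1]$ be the $\varphi_i$-weighted average of this probability over cube $i$. Then
$$\|V^*-V^\pi\|_\rho\ge\alpha\|\varphi\|_{L^1}\,p^{-d}\sum_iE_i .$$

Let $n_i$ be the number of calls in cube $i$. By the chain rule, the Kullback–Leibler divergence between the laws of the interaction under $\sigma$ and under $\sigma$ with its $i$-th sign flipped is at most $3\alpha^2\mathbb E_\sigma n_i$. By the inequalities of Pinsker and Jensen, the total variation distance between these laws, averaged over $i$ and $\sigma$, is at most
$$\sqrt{3\alpha^2n/(2p^d)}\le\tfrac12 .$$
For a fixed policy, flipping $\sigma_i$ replaces $E_i$ by $1-E_i$. The average of $\mathbb E_\sigma E_i$ over $i$ and $\sigma$ is therefore at least $1/4$. Some $\sigma$ has expected loss at least $\alpha\|\varphi\|_{L^1}/4$, which is of the stated order. ∎

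## VII. DISCUSSION

For kernels of smoothness $s\ge d$, planning can be carried out in time nearly proportional to the minimax number of simulator calls, and it is enough for $Q^*$ to be smooth. The certificate in Theorem 5 rests only on (4) and Lemma 3(a), which do not use A3. A poorly chosen kernel may thus cause the planner to fail, but with high probability it does not cause a bad policy to be returned. This allows several kernels to be tried side by side.

The planner asks more of its environment than RFQI does. It revisits state-action pairs, simulates rollouts, draws initial states from $\rho$, and uses bounds on $B$ and $C$. The result therefore concerns planning and does not apply to a fixed batch of data. Costs are counted in exact arithmetic, and the logarithmic factors and constants are large.

Two questions remain open. For $s<d$, which lies outside the range of [8], Theorem 5 gives the optimal number of calls in polynomial time, but its running time does not match the lower bound. Also, Theorem 7 establishes optimality in the accuracy only, and the best dependence on $M$, $C$ and $1-\gamma$ is not determined here.

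## REFERENCES

[1] N. Bhat, V. F. Farias, and C. C. Moallemi. Non-parametric approximate dynamic programming via the kernel method. In *NIPS*, 2012.

[2] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7, 2007.

[3] N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 7, 1996.

[4] Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.

[5] D. P. de Farias and B. Van Roy. On constraint sampling in the linear programming approach to approximate dynamic programming. *Mathematics of Operations Research*, 29, 2004.

[6] S. Dekel and D. Leviatan. Whitney estimates for convex domains with applications to multivariate piecewise polynomial approximation. *Foundations of Computational Mathematics*, 4, 2004.

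[7] A. M. Farahmand. *Regularization in Reinforcement Learning*. PhD thesis, University of Alberta, 2011.

[8] A. M. Farahmand, M. Ghavamzadeh, Cs. Szepesvári, and S. Mannor. Regularized fitted Q-iteration for planning in continuous-space Markovian decision problems. In *American Control Conference*, 2009.

[9] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. In *COLT*, 2022.

[10] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[11] Y. Freund and R. E. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 37, 1999.

[12] S. Heinrich. Monte Carlo complexity of global solution of integral equations. *Journal of Complexity*, 14, 1998.

[13] H. Hu and D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.

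[14] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

[15] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya*, 11, 1977.

[16] T. Kühn. Eigenvalues of integral operators with smooth positive definite kernels. *Archiv der Mathematik*, 49, 1987.

[17] Y. T. Lee, A. Sidford, and S. C.-W. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. In *FOCS*, 2015. Full version: arXiv:1508.04874.

[18] L. A. Levin. One way functions and pseudorandom generators. *Combinatorica*, 7, 1987.

[19] J. Long, J. Han, and W. E. An $L^2$ analysis of reinforcement learning in high dimensions with kernel and neural network approximation. arXiv:2104.07794, 2021.

[20] D. Maran, A. M. Metelli, M. Papini, and M. Restelli. Projection by convolution: Optimal sample complexity for reinforcement learning in continuous-space MDPs. In *COLT*, 2024.

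[21] Z. Mhammedi, D. J. Foster, and A. Rakhlin. The power of resets in online reinforcement learning. In *NeurIPS*, 2024.

[22] R. Munos and Cs. Szepesvári. Finite-time bounds for fitted value iteration. *Journal of Machine Learning Research*, 9, 2008.

[23] A. Rudi, L. Carratino, and L. Rosasco. FALKON: An optimal large scale kernel method. In *NIPS*, 2017.

[24] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73, 1996. (The volumetric method on which [17] builds.)

[25] G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, and Cs. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. In *COLT*, 2021.

[26] T. Xie and N. Jiang. Batch value-function approximation with only realizability. In *ICML*, 2021.

[27] S.-Y. Yeh, F.-C. Chang, C.-W. Yueh, P.-Y. Wu, A. Bernacchia, and S. Vakili. Sample complexity of kernel-based Q-learning. In *AISTATS*, 2023.

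[28] D.-X. Zhou. Capacity of reproducing kernel spaces in learning theory. *IEEE Transactions on Information Theory*, 49, 2003.
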